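# The Mechanism of Sparse Prediction Heads: Non-contrastive Learning as Greedy Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-contrastive self-supervised learning relies on a prediction head to keep its neurons from all learning the same feature. Wen and Li observed that the head can start at the identity and keep its diagonal frozen. They proved that two neurons then learn two different features. We ask which of the remaining entries have to be trained.

We answer this for every width and every set of trainable entries, for the population gradient flow of their nonlinear model with polynomially strong features. View the trainable entries as a directed graph on the neurons and the features as colors. **Training colors this graph greedily**: the neurons commit one at a time, and each takes its preferred feature among those not already held by a neuron it reads. Consequently, a head rules out collapse to one feature exactly when its graph has a directed cycle. For a symmetric pattern, the number of guaranteed features is exactly the **chromatic number**. When feature strengths are far apart, a head with at most $\Delta$ trainable entries per row learns at most $\Delta+1$ features, whatever the width.

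## 1 Introduction

BYOL [10] and SimSiam [5] learn representations by aligning two augmented views of a sample, without negative pairs. Their objectives have global minima at which all neurons compute the same feature, a failure known as *dimensional collapse* [13]. In practice, a trainable *prediction head* on one branch steers training away from these minima.

Wen and Li [18] reduced the head to a matrix that starts at the identity and has only its off-diagonal entries trained. For two neurons and two features, they identified a *substitution effect*. Once one neuron has learned the strong feature, the other borrows it through a single entry of the head and stops learning it.

Each entry thus has its own job, involving one ordered pair of neurons. This suggests freezing more than the diagonal.

> **Our question: the role of individual entries.** If only some entries of the identity-initialized head are trained, which features does the network learn? Which patterns prevent collapse?

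**Theoretical challenges.** The loss cannot settle this, because collapsed and diverse encoders are global minima for every pattern. Substitution also takes time, so two neurons that finish almost together may learn the same feature. Their finishing times depend on all earlier interactions, so gaps in the initialization do not directly exclude such ties.

**Our contributions.** In the setting of Section 3 we prove the following.

- For any pattern, gradient flow from random initialization selects features by a greedy coloring rule, and the loss approaches its global minimum (Theorem 4.1).
- We characterize the patterns that guarantee two features and those that guarantee a different feature in every neuron. For symmetric patterns we determine the guaranteed number exactly (Corollary 4.2).
- Under feature imbalance the rule is first-fit coloring. This gives upper bounds on the number of features that do not depend on the width (Corollary 4.3).

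> **The mechanism of a sparse head.** Within each neuron, the features race against a common clock. When a neuron learns a feature, every neuron that reads it borrows that feature and drops it from its own race. Borrowing slows the reader's clock but preserves the ranking of its remaining features.

### 1.1 Comparison to Similar Studies

**What was known in this model?** Wen and Li [18] treat the empty pattern, and the full pattern on two neurons. Their head must learn more slowly than the encoder, and they conjecture that a modified noise model would permit equal rates. We treat all widths and patterns, and we allow equal rates for symmetric patterns.

Our theorem does not contain theirs. They analyze stochastic gradient descent with feature magnitudes $d^{o(1)}$. We analyze gradient flow with magnitudes between $d^{1/6}$ and $d^{1/3}$. Their second mechanism, the *acceleration effect*, is absent in our regime, where substitution suffices.

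**Can spectral theories predict the effect of a pattern?** Analyses of linear networks and closed-form predictors [3, 12, 16, 17] describe the head through its spectrum. Arbel, Terver and Ponce [2] classify stable equilibria for unrestricted nonlinear encoders with the optimal ridge predictor. De Melo Costa et al. [7] use a stability criterion to count the modes that escape collapse. These descriptions concern eigenspaces, whereas a pattern singles out the basis of neurons. To our knowledge, no earlier work determines what a head with a prescribed pattern learns.

## 2 Preliminaries on Masks and Colorings

A *mask* on $m$ neurons is a set $M$ of ordered pairs $(j,r)$ with $j\ne r$. We say that $j$ *reads* $r$ if $(j,r)\in M$. Let $\Delta$ be the largest number of neurons read by one neuron. Directed cycles may have length two.

A mask is *symmetric* if reading is mutual, and we then view it as an undirected graph. This restricts only the pattern: the two entries of a pair are still trained separately.

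The *chromatic number* $\chi$ of a graph is the least number of colors in a proper coloring. *First-fit* visits the vertices in some order and gives each the least positive integer unused by its earlier neighbors. The largest number of colors it can use is the *Grundy number* $\Gamma$ [6].

## 3 Problem Setup

**Notations.** We write $[m]=\{1,\dots,m\}$, and $|\cdot|$ for Euclidean, Frobenius and Hilbert norms. We write $x\asymp y$ when $x/y$ lies between two positive constants. The quantities $m,M,k,P,P_0,\theta_\ell$ stay fixed as $d\to\infty$.

The model is that of [18], with Gaussian noise and $k$ features.

**Definition 3.1 (data).** Let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal, with span $V$. A sample has $P$ patches, where $P$ is even. Draw $\ell\in[k]$ and a sign uniformly. The patches in a set $S$ of size $P_0$, with $2\le P_0<P$, all equal $\alpha_\ell v_\ell$ times that sign. The others are independent standard Gaussian vectors in $V^\perp$.

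The view $X^{(1)}$ keeps a uniformly random half $\mathcal P$ of the patches and zeroes the rest. The view $X^{(2)}$ keeps the other half.

**Strong and weak features.** Put
$$C_0=\tfrac1k\mathbb E\big[|S\cap\mathcal P|\,|S\setminus\mathcal P|\big],\qquad C_1=\tfrac1k\mathbb E|S\cap\mathcal P|^2,\qquad C_2=\tfrac{15}2(P-P_0).$$
Write $\sqrt{C_1/C_2}\,\alpha_\ell^3=a\theta_\ell$, where $1=\theta_1\ge\dots\ge\theta_k>0$ and $a$ grows with $d$.

### 3.1 Learner Network

The encoder has neurons $f_j(X)=\sum_p\langle w_j,X_p\rangle^3$ for $j\in[m]$. The online network is $F_j=\sum_rE_{jr}f_r$. Here $E_{jj}=1$, the entries in $M$ are trainable, and all other entries are zero. The loss is
$$\mathcal L=\sum_j\mathbb E\Big(\mathsf{BN}[F_j(X^{(1)})]-\mathsf{StopGrad}\,\mathsf{BN}[f_j(X^{(2)})]\Big)^2,$$
where $\mathsf{BN}$ standardizes by the population mean and variance. Its minimum is $\mathsf{OPT}=2m(1-C_0/C_1)$.

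### 3.2 Training Algorithm

We start from independent $w_j\sim\mathcal N(0,I_d/d)$ and $E=I$, and run
$$\dot w_j=-\eta\nabla_{w_j}\mathcal L,\qquad \dot E_{jr}=-\eta_E\,\partial_{E_{jr}}\mathcal L-\omega E_{jr}\quad\text{for }(j,r)\in M.$$
We fix the unit of time by taking $\eta=C_1/(2C_0)$. The weight decay $\omega\in[0,1/d]$ may be zero.

**Assumption 3.2.** We have $k>\Delta$ and $a/\sqrt d\to\infty$. For a constant $K$,
$$\lambda:=\eta_E/\eta=Ka^2/d^2\le1.$$
If $M$ is not symmetric, we also require $\lambda\to0$.

At this scaling, head and encoder act on the same time scale, and $K$ is the relative speed of the head. It covers $\alpha_1=d^c$ for every $c\in(1/6,1/3)$. For comparison, a noise patch has norm about $d^{1/2}$. For symmetric masks, $a=d/\sqrt K$ gives $\eta_E=\eta$.

## 4 Statements of Main Results

The initial overlaps $g_{j\ell}=\sqrt d\,\langle w_j(0),v_\ell\rangle$ are independent standard Gaussians. Define the *thresholds*
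$$\vartheta_{j\ell}=\frac1{12\,\theta_\ell^2\,g_{j\ell}^4}.$$
Set $T=\infty$ if $\omega\ge d^{-2}$. Otherwise let $T$ be any fixed multiple of $d^2$.

**Theorem 4.1 (learning with an arbitrary mask).** For every $\delta>0$ there are $K_0$ and $C$ such that the following holds under Assumption 3.2, for each fixed $K\ge K_0$ and all large $d$. With probability at least $1-\delta$, there are distinct firing times $\tau_1,\dots,\tau_m$ and a coloring $\phi:[m]\to[k]$, determined by $g$ and $K$, with these properties.

**(a)** The color $\phi(j)$ minimizes $\vartheta_{j\ell}$ over
$$\ell\notin\{\phi(r):(j,r)\in M,\ \tau_r<\tau_j\}.$$

**(b)** We have $\tau_j\ge\vartheta_{j\phi(j)}$. If no neuron read by $j$ fires before $\min_\ell\vartheta_{j\ell}$, then $\tau_j=\min_\ell\vartheta_{j\ell}$.

**(c)** For all $a^2\le t<T$,
$$|w_j(t)-\beta_j(t)v_{\phi(j)}|\le C\big(d^{-1/2}+(a^2/t)^{1/4}\big),\qquad C^{-1}\le|\beta_j(t)|\le C.$$
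Moreover, $|E-I|=o(1)$ and $\mathcal L=\mathsf{OPT}+o(1)$, uniformly over these times.

Neurons of the same color therefore have correlation $\pm1+o(1)$, and neurons of different colors have correlation $o(1)$. Say that $M$ *guarantees $q$ features* if the probability that $\phi$ uses at least $q$ colors tends to one as $K\to\infty$.

**Corollary 4.2 (what a mask guarantees).** For any fixed strengths $\theta_\ell$:

**(a)** $M$ guarantees two features if and only if it contains a directed cycle.

**(b)** $M$ guarantees $m$ features if and only if it contains every off-diagonal entry.

**(c)** A symmetric $M$ guarantees $q$ features if and only if $\chi(M)\ge q$.

For example, a fully trained triangular head collapses to one feature with probability bounded away from zero. Training just $E_{12}$ and $E_{21}$ prevents this.

**Corollary 4.3 (imbalanced features).** Suppose $\theta_{\ell+1}\le\rho\,\theta_\ell$ for all $\ell$. With probability at least $1-\delta-m^2k\sqrt\rho$, each neuron takes the least color not held by an earlier neuron that it reads. The learned features are then $v_1,\dots,v_q$, where
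$$q\le\Delta+1,\qquad \binom q2\le|M|.$$
If $M$ is symmetric, then also $\chi(M)\le q\le\Gamma(M)$. In that case the neurons that learn $v_1$ form the greedy maximal independent set for the order of decreasing $|g_{j1}|$.

The following examples use Corollary 4.3. Limits in $m$ are taken last.

| Trainable pattern | Features learned |
|---|---|
| Empty | $1$ |
| Full | $m$ |
| Diagonal blocks of size $b$ | exactly $b$ |
| The two off-diagonal $\frac m2\times\frac m2$ blocks | exactly $2$ |
| Random symmetric, density $\frac12$ | at least $(\frac12-o(1))\,m/\log_2m$, by [11] |
| Tridiagonal | at most $3$ |

The fourth and fifth patterns have about the same number of entries, so the arrangement of the entries matters.

For the tridiagonal head, the random greedy independent set of a long path has density $(1-e^{-2})/2$ [9]. Each gap has one or two vertices, exactly one of which receives color 2. So $v_1,v_2,v_3$ occupy about $43.2\%$, $43.2\%$ and $13.5\%$ of the neurons.

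## 5 The Four Phases of the Learning Process

Each neuron races, may borrow features, and then fires. These phases interleave across neurons and are followed by a common end phase. We describe the first three by a system that does not involve $d$.

Put $\varepsilon=ad^{-3/2}\to0$ and rescale:
$$\tau=a^2t/d^2,\qquad x_{j\ell}=\sqrt d\,\langle w_j,v_\ell\rangle,\qquad e_{jr}=\varepsilon^{-1/2}E_{jr}\quad(j\neq r).$$
A neuron is *dormant* or *active*. An active neuron $r$ has a color $\phi(r)$, and we replace its coordinate $x_{r\phi(r)}$ by $z_r=\varepsilon^{1/2}x_{r\phi(r)}$. Let $\sigma_r=\theta_{\phi(r)}z_r^3$. For dormant $j$, let $p_j=\sum_\ell\theta_\ell x_{j\ell}^3v_\ell$. The signal borrowed by any neuron $j$ is
$$y_j=\sum_r e_{jr}\sigma_rv_{\phi(r)},\qquad\text{and we set}\quad\Phi_j=\sqrt{1+|y_j|^2}.$$
The sum runs over the active neurons read by $j$, omitting those of $j$'s own color if $j$ is active. Define
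$$\gamma_j=\frac{p_j}{\Phi_j}-\frac{\langle y_j,p_j\rangle y_j}{\Phi_j^3}\quad(j\text{ dormant}),\qquad \gamma_j=-\frac{y_j}{\sigma_j^2}\quad(j\text{ active}).$$
A subscript $\ell$ denotes the coordinate along $v_\ell$. The **limit system** is
$$\dot x_{j\ell}=3\theta_\ell x_{j\ell}^2\gamma_{j\ell},\qquad \dot e_{jr}=K\sigma_r\gamma_{j\phi(r)},\qquad \dot z_r=\frac3{z_r}\Big(\frac{\Phi_r^2}{\sigma_r^2}+\sigma_r\sum_ie_{ir}\gamma_{i\phi(r)}\Big).\tag{5.1}$$
Here $e_{jr}=0$ unless $r$ is active and read by $j$. Initially all neurons are dormant and $x=g$.

### 5.1 Phase I: The Race

A coordinate $x_{j\ell}$ is *racing* if $j$ is dormant and reads no active neuron of color $\ell$. Otherwise it is *retired*. A racing coordinate has had $y_{j\ell}=0$ at all earlier times, so
$$x_{j\ell}^{-4}=g_{j\ell}^{-4}-12\theta_\ell^2c_j(\tau),\qquad c_j(\tau)=\int_0^\tau\Phi_j^{-1}.\tag{5.2}$$
It blows up when the *clock* $c_j$ reaches $\vartheta_{j\ell}$. At that time, $\tau_j$, neuron $j$ *fires*: it becomes active with $\phi(j)=\ell$ and $z_j=0$.

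To continue the solution, multiply all equations, including $\dot\tau=1$, by $|z_j|^7$. The resulting vector field is smooth up to $z_j=0$, and $|z_j|$ has positive speed there. Hence there is a unique continuation in which $z_j$ has the sign of $g_{j\ell}$. Initially $|z_j|\asymp(\tau-\tau_j)^{1/8}$.

Fix a cutoff $H\ge1$. We stop the run and declare failure in either of two cases.

- **(F1)** One racing coordinate blows up while another has absolute value in $(H,\infty]$.
- **(F2)** A retired coordinate reaches absolute value $2H$.

**Lemma 5.1 (no close finishes).** For every $K$, (F1) has probability at most $m^2kH^{-4}$.

The reason is that a racing coordinate influences no other variable.

### 5.2 Phase II: The Substitution Effect

**Lemma 5.2 (retired features stay small).** Suppose that all $|g_{j\ell}|\ge1/H$, that (F1) does not occur, and that $K\ge K_0(H)$. Then the run reaches time $K$ without failure, and every neuron fires by time $CK^{4/5}$. At time $K$,
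$$|e|^2\le CK,\qquad z_j^2\asymp K^{1/4},\qquad |x_{j\ell}|\le2H\quad(\ell\ne\phi(j)).\tag{5.3}$$
The constants do not depend on $K$ or $g$.

**Intuition.** Between firings, $e$ and $z$ ascend a common potential that is bounded above. The head ascends at speed $K$, so its gradient must be small on average. The same gradient drives the retired coordinates, which therefore barely move.

### 5.3 Phase III: Firing

In the actual network, a firing is a brief period in which one overlap grows by a factor of order $\varepsilon^{-1/2}$. We show that the other variables hardly change during it.

**Lemma 5.3 (the network follows the limit system).** Fix $g$ and $K$ as in Lemma 5.2. Let $u_j$ be the projection of $w_j$ onto $V^\perp$, and suppose $\langle u_i(0),u_j(0)\rangle\to\mathbf 1_{i=j}$. At every $\tau\le K$ other than a firing time, the rescaled variables converge to the solution of (5.1), and $|u_j-u_j(0)|\to0$.

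### 5.4 The End Phase: Convergence

At $\tau=K$, each neuron's output is dominated by one feature, but its weight vector is still mostly noise. The last phase removes this noise without changing the colors.

**Lemma 5.4 (denoising).** Under the hypotheses of Lemma 5.3, and after increasing $K_0(H)$, Theorem 4.1(c) holds for all large $d$.

## 6 Additional Related Work

**Restricted heads.** Zhang et al. [20] found experimentally that a head consisting only of a bias can prevent collapse. Tian, Chen and Ganguli [17] study heads whose values are constrained to be symmetric. Neither restriction is a sparsity pattern.

**Greedy descriptions of training.** We borrow the picture of dormant neurons that activate at thresholds from Kunin et al. [14]. Greedy selection by initial overlap appears in multi-spiked tensor PCA [4] and in shallow supervised networks [15]. Yarotsky, Golikov and Gusev [19] obtain greedy matching as a limit of tensor gradient flow. In those works, a shared residual or an orthogonality constraint excludes a learned feature for all other neurons. Here the loss does not penalize repetition, and exclusion travels only along the mask.

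**Other related ideas.** Afek et al. [1] connected biological lateral inhibition with maximal independent sets. Identity (A.5) below is a balance law of the kind studied in [8]. Its sum over neurons appears in [18].

## 7 Conclusion and Discussion

The graph of trainable entries controls how many features this network learns, and training colors that graph greedily. Several questions remain.

- Our results concern population gradient flow at fixed width. We give no sample complexity or experiments, and we do not treat feature magnitudes $d^{o(1)}$.
- Without weight decay, we follow the coloring up to any fixed multiple of $d^2$. This is far beyond the selection time $O(d^2/a^2)$, but we do not exclude later drift.
- We have not determined the law of the firing order. In particular, we do not know whether every first-fit coloring keeps positive probability as the imbalance grows.

# Appendix: The Proofs

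## A Notations and Gradients

Let $B_{j\ell}=\langle w_j,v_\ell\rangle$. For a standard Gaussian $\xi$ in $V^\perp$, put $n(u)=\langle u,\xi\rangle^3/\sqrt{15}\in L^2$. Gaussian moments give
$$\langle n(u),n(u')\rangle=\tfrac35|u|^2|u'|^2\langle u,u'\rangle+\tfrac25\langle u,u'\rangle^3.\tag{A.1}$$
In particular $|n(u)|=|u|^3$. The derivative satisfies $\|Dn(u)\|\le3|u|^2$ by Hölder's inequality. Also $Dn(u)u=3n(u)$ and $Dn(u)^*n(u)=3|u|^4u$.

We represent the networks by vectors in $V\oplus L^2$:
$$s_j=\sum_\ell a\theta_\ell B_{j\ell}^3v_\ell,\qquad n_j=n(u_j),\qquad f_j=s_j+n_j,\qquad F_j=\sum_rE_{jr}f_r.$$
Write $h_j=F_j-f_j$ and $N_j=\sum_rE_{jr}n_r$.

All outputs have mean zero. By independence of the noise patches, the online and target variances are $C_2|F_j|^2$ and $C_2|f_j|^2$. Their covariance is $(C_0C_2/C_1)\langle F_j,s_j\rangle$. Thus
$$\mathcal L=2m-\frac{2C_0}{C_1}\sum_j\frac{\langle F_j,s_j\rangle}{|F_j||f_j|},$$
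and the stop-gradient means that only $F_j$ is differentiated.

Let $\Pi_j$ be the projection orthogonal to $F_j$. The gradient of the $j$th fraction with respect to $F_j$ is
$$G_j=\frac{\Pi_js_j}{|F_j||f_j|}=\frac{s_j}{|F_j||f_j|}-\nu_jF_j,\qquad \nu_j=\frac{\langle F_j,s_j\rangle}{|F_j|^3|f_j|}.\tag{A.2}$$
The flow is therefore
$$\begin{aligned}\dot B_{r\ell}&=3a\theta_\ell B_{r\ell}^2\sum_jE_{jr}G_{j\ell},\\ \dot u_r&=-\sum_jE_{jr}\nu_jDn(u_r)^*N_j,\\ \dot E_{jr}&=\lambda\langle G_j,f_r\rangle-\omega E_{jr}\qquad((j,r)\in M).\end{aligned}\tag{A.3}$$
Cubic homogeneity and $\langle G_j,F_j\rangle=0$ give
$$\frac d{dt}\sum_j|u_j|^2=-6\sum_j\nu_j|N_j|^2,\tag{A.4}$$
$$\frac d{dt}|w_j|^2=6\sum_iE_{ij}\langle G_i,f_j\rangle=\frac3\lambda\Big(\frac d{dt}+2\omega\Big)\Big(\sum_{i\ne j}E_{ij}^2-\sum_{r\ne j}E_{jr}^2\Big).\tag{A.5}$$
Finally, if we write $F_j=F_{j\ell}v_\ell+F_j'$, then
$$\Pi_jv_\ell=\frac{|F_j'|^2v_\ell-F_{j\ell}F_j'}{|F_j|^2},\qquad |\Pi_jv_\ell|=\frac{|F_j'|}{|F_j|}.\tag{A.6}$$

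In Appendices B–D, dots denote derivatives in $\tau$.

## B Phase I: The Race

**Proof of Lemma 5.1.** Fix $(j,\ell)$ and condition on all other entries of $g$. Consider an auxiliary run with $g_{j\ell}=0$, in which $x_{j\ell}$ stays zero. It has at most $m$ blow-up times, since each one activates a neuron or ends the run. These times and its clocks are determined by the conditioning.

The coordinate $x_{j\ell}$ can enter the other equations only through $\langle y_j,p_j\rangle$, and $y_{j\ell}=0$ while it is racing. So the true and auxiliary runs agree in every other variable for as long as it races.

Suppose (F1) occurs because another coordinate blows up while $x_{j\ell}$ is racing and $|x_{j\ell}|>H$. This happens at a blow-up time $\tau'$ of the auxiliary run. By (5.2),
$$0\le g_{j\ell}^{-4}-12\theta_\ell^2c_j(\tau')<H^{-4}.$$
Hence $g_{j\ell}^{-4}$ lies in one of at most $m$ fixed intervals of length $H^{-4}$. Its density is $(8\pi)^{-1/2}v^{-5/4}\exp(-v^{-1/2}/2)$, which is less than $1$. A union bound over $(j,\ell)$ finishes the proof. ∎

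## C Phase II: The Substitution Effect

**Proof of Lemma 5.2.** We work up to time $K$ or the end of the run. Constants may depend on $m,k,\theta,H$, but not on $K$.

Since $k>\Delta$, every dormant neuron has a racing coordinate. Its clock therefore satisfies
$$c_j\le\max_\ell\vartheta_{j\ell}\le C.\tag{C.1}$$
The vector $y_j$ is supported on retired coordinates, which are bounded by $2H$. So for dormant $j$ and retired $x_{j\ell}$,
$$|\langle y_j,p_j\rangle|\le C|y_j|,\qquad |\gamma_{j\ell}|\le C/\Phi_j.\tag{C.2}$$

**Step 1: the head.** By (5.1),
$$\frac d{d\tau}\sum_re_{jr}^2=2K\langle y_j,\gamma_j\rangle=\begin{cases}2K\langle y_j,p_j\rangle/\Phi_j^3\le CK/\Phi_j,&j\text{ dormant},\\-2K|y_j|^2/\sigma_j^2,&j\text{ active}.\end{cases}$$
Integrating and using (C.1) gives
$$|e|^2\le CK,\qquad \int_{\tau_j}^\tau|y_j|^2/\sigma_j^2\le C.\tag{C.3}$$

**Step 2: active neurons.** Again by (5.1),
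$$\frac d{d\tau}z_r^2=\frac6{\sigma_r^2}+\frac{6|y_r|^2}{\sigma_r^2}+\frac3K\frac d{d\tau}\sum_ie_{ir}^2.$$
Both $z_r$ and the $e_{ir}$ vanish at $\tau_r$. With $I_r=6\int_{\tau_r}^\tau\sigma_r^{-2}$, (C.3) yields
$$I_r\le z_r^2\le I_r+C.$$
Since $\dot I_r\asymp z_r^{-6}$, we obtain $\frac d{d\tau}I_r^4\le C$ and $\frac d{d\tau}(I_r+C)^4\ge c>0$. Hence, for every interval $J$ after $\tau_r$,
$$\int_J\sigma_r^{-2}\le C|J|^{1/4},\qquad c(\tau-\tau_r)^{1/4}-C\le z_r^2\le C(1+\tau)^{1/4}.\tag{C.4}$$
Also $z_r^2\ge I_r>0$ after firing. The solution therefore continues unless (F1) or (F2) occurs.

**Step 3: every neuron fires.** By (C.3) and (C.4), $\Phi_j\le C\sqrt K(1+\tau)^{3/8}$. A dormant neuron thus has
$$c_j(\tau)\ge cK^{-1/2}\big((1+\tau)^{5/8}-1\big).$$
By (C.1), this forces $\tau\le CK^{4/5}$.

**Step 4: retired coordinates.** Define
$$\mathcal J=\sum_{j\text{ dormant}}\frac{\langle y_j,p_j\rangle}{\Phi_j}-\frac12\sum_{j\text{ active}}\frac{\Phi_j^2}{\sigma_j^2}.$$
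Then $\mathcal J\le C$ by (C.2). The last two equations of (5.1) read $\dot e=K\nabla_e\mathcal J$ and $\dot z=\nabla_z\mathcal J$. Between firings, therefore,
$$\dot{\mathcal J}=\frac{|\dot e|^2}K+|\dot z|^2+\sum_{j\text{ dormant}}\frac{\langle y_j,\dot p_j\rangle}{\Phi_j}.\tag{C.5}$$
The last sum involves only retired coordinates. By (C.1) and (C.2), its absolute value has integral at most $C$.

The firing times divide the run into at most $m+1$ intervals. Fix one of them, $[\tau',\tau'']$, and a coordinate $x_{j\ell}$ that is retired on it. Let $b=K^{-3/5}$.

Over the first $b$ units of time, or the whole interval if it is shorter, $\int|\gamma_{j\ell}|\le Cb^{1/8}$. For dormant $j$ this follows from (C.2). For active $j$ it follows from (C.3), (C.4) and
$$\int\frac{|y_j|}{\sigma_j^2}\le\Big(\int\frac{|y_j|^2}{\sigma_j^2}\Big)^{1/2}\Big(\int\sigma_j^{-2}\Big)^{1/2}.$$

Now suppose the interval is longer than $b$. By (C.2)–(C.4), $\int_{\tau'}^{\tau'+b}(-\mathcal J)\le C$. So $\mathcal J\ge-C/b$ at some time in $(\tau',\tau'+b]$. Integrating (C.5) from that time gives
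$$\int_{\tau'+b}^{\tau''}|\dot e|^2\le CK/b.$$
If $j$ reads an active neuron $r$ of color $\ell$, then $\gamma_{j\ell}=\dot e_{jr}/(K\sigma_r)$. Cauchy–Schwarz and (C.4) give
$$\int_{\tau'+b}^{\tau''}|\gamma_{j\ell}|\le\frac CK\Big(\frac Kb\Big)^{1/2}K^{1/8}=CK^{-3/40}.$$
If there is no such $r$, then $j$ is active and $\gamma_{j\ell}=0$.

We have $b^{1/8}=K^{-3/40}$ and $\frac d{d\tau}x_{j\ell}^{-1}=-3\theta_\ell\gamma_{j\ell}$. So the reciprocal of a retired coordinate moves by at most $CK^{-3/40}$ in total. At retirement its absolute value is at least $1/H$, because (F1) does not occur. For large $K$, (F2) is therefore impossible. Finally, (5.3) follows from (C.3), (C.4) and Step 3. ∎

## D Phase III: Firing

**Proof of Lemma 5.3.** Constants in this proof may depend on $g$ and $K$. In rescaled variables, while the $u_r$ are bounded, (A.3) becomes
$$\begin{aligned}\dot x_{r\ell}&=3\theta_\ell x_{r\ell}^2\,\varepsilon^{-1}\sum_jE_{jr}G_{j\ell},&\dot z_r&=3\theta_{\phi(r)}z_r^2\,\varepsilon^{-3/2}\sum_jE_{jr}G_{j\phi(r)},\\ \dot e_{jr}&=K\varepsilon^{-1/2}\langle G_j,f_r\rangle-\frac{\omega d^2}{a^2}e_{jr},\quad&|\dot u_r|&\le C\frac{\sqrt d}a\sum_j\frac{|G_j|}\varepsilon.\end{aligned}\tag{D.1}$$
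Both $\omega d^2/a^2$ and $\sqrt d/a$ tend to zero.

**Between firings.** Let $(x,e,z)$ range over a compact set on which every active $z_r$ is nonzero, and suppose $|u_j|=1+o(1)$.

For dormant $j$ we have $s_j=\varepsilon p_j$, $|f_j|=1+o(1)$ and $F_j=y_j+n_j+o(1)$.

For active $j$ of color $\ell$ we have $s_j=\varepsilon^{-1/2}\sigma_jv_\ell+O(\varepsilon)$ and $F_{j\ell}=s_{j\ell}+O(1)$. In the notation of (A.6), $F_j'=y_j+n_j+o(1)$.

Substituting into (A.2), and using (A.6) in the active case, gives for every neuron
$$|G_j|=O(\varepsilon),\qquad G_{j\ell'}=\varepsilon\big(\gamma_{j\ell'}+o(1)\big)\quad(\ell'\in[k]).\tag{D.2}$$
For active $j$, (A.6) gives the finer estimate
$$G_{j\phi(j)}=\varepsilon^{3/2}\big(\Phi_j^2/\sigma_j^3+o(1)\big).\tag{D.3}$$
Thus the equations for $(x,e,z)$ in (D.1) converge uniformly to (5.1), and $\dot u_r=o(1)$. The limit field is locally Lipschitz. By Grönwall's inequality, convergence of states propagates over every compact time interval that contains no firing.

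**Through a firing.** Suppose that in the limit system $j$ fires with color $\ell$. We take $g_{j\ell}>0$, as the other sign is identical. Let $L$ be large and let $d$ be large in terms of $L$. We follow the network from the time at which the limit coordinate $x_{j\ell}$ equals $L$ until $\varepsilon^{1/2}x_{j\ell}=1/L$. Over this passage, $s:=s_{j\ell}$ runs from $s_-\asymp L^3\varepsilon$ to $s_+\asymp L^{-3}\varepsilon^{-1/2}$.

Stop earlier if the other rescaled variables leave a fixed small neighborhood of their limit values at $\tau_j$, or if some $|u_r|$ leaves $[1/2,2]$. The constants below do not depend on $L$.

For $i\ne j$ we have $E_{ij}f_j=O(1)$. So, as above, $|G_i|=O(\varepsilon)$, and $G_{i\phi(i)}=O(\varepsilon^{3/2})$ if $i$ is active.

For $j$ itself, $s_j=sv_\ell+O(\varepsilon)$, $|F_j'|\asymp1$ and $|F_j|\asymp|f_j|\asymp1+s$. By (A.6), $|\Pi_jv_\ell|\asymp(1+s)^{-1}$, so $s|\Pi_jv_\ell|\ge cL^3\varepsilon$. Since
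$$\langle\Pi_js_j,v_\ell\rangle=s|\Pi_jv_\ell|^2+O(\varepsilon|\Pi_jv_\ell|),$$
we obtain
$$G_{j\ell}\asymp\frac s{(1+s)^4},\qquad |G_j|\le\frac{Cs}{(1+s)^3}.$$
In particular $G_{j\ell}\ge c\min\{L^3\varepsilon,L^9\varepsilon^{3/2}\}$. For large $L$ this dominates $\sum_{i\ne j}E_{ij}G_{i\ell}=O(\varepsilon^{3/2})$. Hence
$$\dot s\asymp\varepsilon^{-4/3}s^{7/3}(1+s)^{-4}.$$
Integrating over the passage gives
$$\int d\tau\le C\varepsilon^{4/3}\big(s_-^{-4/3}+s_+^{8/3}\big)\le\frac C{L^4},\qquad \int\frac{|G_j|}\varepsilon\,d\tau\le C\varepsilon^{1/3}\big(s_-^{-1/3}+s_+^{2/3}\big)\le\frac CL.$$
By (D.1), every other rescaled variable has speed at most $C(1+|G_j|/\varepsilon)$, so it moves by $O(1/L)$. Each $u_r$ moves by $o(1)$. For large $L$, the early stop therefore never occurs.

**Joining the pieces.** Assume convergence before $\tau_j$, and fix $L$. Along any subsequence of dimensions, there is a further subsequence on which the time and state at the end of the passage converge. The limit has $z_j=1/L$. From there, the network follows (5.1) by the first part of the proof.

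As $L\to\infty$, all such limit points approach the state from which the limit system restarts at $\tau_j$. The field multiplied by $z_j^7$ is smooth and nonzero there, so its solutions depend continuously on the starting point. Letting $L\to\infty$ gives convergence shortly after $\tau_j$. Induction over the $m$ firings completes the proof. ∎

## E The End Phase: Convergence

**Proof of Lemma 5.4.** We return to the time $t$ and start from $t_0=Kd^2/a^2$. Define
$$\beta=\min\{1,(t/a^2)^{1/8}\},\qquad \bar s=a\beta^3,\qquad \bar\mu=K^{-1/8}\sqrt\lambda\,\beta,$$
and write $\mu=|E-I|$ and $R=\sum_j|u_j|^2$. A subscript $0$ denotes the value at $t_0$. Direct calculation gives
$$\beta_0^2=\frac{K^{1/4}\sqrt d}a,\qquad \bar s_0=K^{3/8}\varepsilon^{-1/2},\qquad \bar\mu_0^2=K\varepsilon,\qquad \frac1{\sqrt\lambda\,\beta_0^2}=K^{-3/4}\sqrt d.\tag{E.1}$$
By Lemmas 5.2 and 5.3, at time $t_0$ we have
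$$|B_{j\phi(j)}|\asymp\beta_0,\qquad \mu\le C\bar\mu_0,\qquad |B_{j\ell}|\le\frac{3H}{\sqrt d}\ \ (\ell\ne\phi(j)),\qquad \langle u_i,u_j\rangle=\mathbf 1_{i=j}+o(1),$$
with constants independent of $K$.

**Induction hypothesis.** For a large constant $D$, we work on the maximal interval in $[t_0,T)$ on which
$$R\le2m,\qquad \mu\le D\bar\mu,\qquad \frac\beta D\le|B_{j\phi(j)}|\le D\beta,\qquad |B_{j\ell}|\le\frac{6H}{\sqrt d}\ \ (\ell\ne\phi(j)).\tag{E.2}$$
We will strictly improve each bound. We choose $D$ first, then $K$, then $d$. Constants may depend on $D$ unless stated otherwise, but never on $K$. All $o(\cdot)$ terms are uniform in $t$, and differential inequalities hold almost everywhere.

Under (E.2), $|h_j|\le C\mu\bar s\le CK^{-1/8}\bar s$, and $\bar s\to\infty$. So each of $|F_j|/|s_j|$, $|f_j|/|s_j|$ and $\nu_j|s_j|^2$ lies in $[1/2,2]$.

**Step 1: the noise.** Since $\mu$ is small, $\sum_j|N_j|^2\ge cR^3$. By (A.4), $\dot R\le-cR^3/\bar s^2$. Hence $R\le m+o(1)$ and
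$$R\le C\min\{1,(a^2/t)^{1/2}\}.\tag{E.3}$$
For $t\le a^2$ we have $dt/\bar s^2=8\beta\,d\beta$. Together with (E.3), this gives
$$\int_{t_0}^t\frac{R^3}{\bar s^2}\le C\beta^2,\qquad \int_{t_0}^t\frac{R^3}{\beta^4\bar s^2}\le\frac C{\beta_0^2}.\tag{E.4}$$

**Step 2: the head.** We have $\frac12\frac d{dt}\mu^2=-\omega\mu^2+\lambda\sum_j\langle G_j,h_j\rangle$. Since $\Pi_js_j=-\Pi_j(h_j+n_j)$,
$$\langle\Pi_js_j,h_j\rangle\le-\langle n_j,h_j\rangle+\frac{\langle n_j,N_j\rangle\langle F_j,h_j\rangle}{|F_j|^2}.\tag{E.5}$$
Both terms are $O(\mu R^3)$, so
$$\dot\mu+\omega\mu\le C\lambda R^3/\bar s^2.\tag{E.6}$$
If $\lambda\to0$, the right side has integral at most $C\lambda\beta^2=o(\bar\mu)$.

Otherwise $M$ is symmetric. Of two adjacent neurons, the later one cannot fire with the color of the earlier one, so no neuron reads its own color. Thus $\langle s_j,h_j\rangle=O(\mu\varepsilon\bar s)$, and the second term of (E.5) is at most $C\mu(\mu+o(1))$. Put $\kappa=\max_{i\ne j}|\langle u_i,u_j\rangle|$. By (A.1), the first term is at most $C\mu\kappa$. Also, for any mask,
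$$\dot u_j=-3\nu_j|u_j|^4u_j+O(\mu R^{5/2}/\bar s^2).\tag{E.7}$$
Consequently
$$\dot\mu+\omega\mu\le C\lambda\,\frac{\kappa+\mu+o(1)}{\bar s^2},\qquad \dot\kappa\le\frac{C\mu}{\bar s^2}.$$
For fixed $L$ and $t\le La^2$, we have $\int_{t_0}^t\bar s^{-2}\le(4+L)\beta^2$. Grönwall's inequality gives $\kappa+\mu=o(1)$ on this range. So the first right side has integral $o(\lambda\beta^2)$ there. Beyond $La^2$, the right side of (E.6) has integral at most $C\lambda L^{-1/2}$, and $L$ is arbitrary.

In both cases,
$$\mu(t)+\omega\int_{t_0}^t\mu\le\mu(t_0)+o(\bar\mu(t)).\tag{E.8}$$
This improves the bound on $\mu$ when $D$ is large. By the definition of $T$, it also gives
$$\sup\mu=o(1),\qquad \int_{t_0}^t\mu=o(d^2).\tag{E.9}$$

**Step 3: the learned features.** By (A.5) and (E.8), $|w_j|^2$ has changed since $t_0$ by at most $C\bar\mu^2/\lambda=CK^{-1/4}\beta^2$. Put
$$Y_j(t)=B_{j\phi(j)}(t_0)^2+|u_j(t_0)|^2-|u_j(t)|^2.$$
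Then $B_{j\phi(j)}^2=Y_j+O(K^{-1/4}\beta^2+1/d)$, and $1/d=o(\beta_0^2)$. For large $K$, (E.2) therefore gives $Y_j/B_{j\phi(j)}^2\in[1/2,2]$. By (E.7),
$$\dot Y_j=6\nu_j|u_j|^6+O(\mu R^3/\bar s^2).$$
Until $Y_j$ first reaches $1/2$, we have $|u_j|^2\in[1/3,2]$, and the error term is relatively $o(1)$. Thus $\frac d{dt}Y_j^4\asymp a^{-2}$ and $Y_j^4\asymp t/a^2$, with constants independent of $D$. Afterwards, (E.4) and (E.9) give $1/2-o(1)\le Y_j\le1+o(1)$.

Hence $|B_{j\phi(j)}|\asymp\beta$ with constants independent of $D$. This improves the third bound when $D$ is large.

**Step 4: the other features.** For $\ell\ne\phi(j)$, let $y_{j\ell}=\sum_rE_{jr}s_{r\ell}$, summed over the neurons of color $\ell$ that $j$ reads. Define
$$Z=\sum_j\sum_{\ell\ne\phi(j)}|y_{j\ell}|,\qquad \zeta=\frac{\varepsilon\mu}{\bar s^2}+\frac{R^3}{\sqrt\lambda\,\beta\bar s^3},\qquad \Psi=\frac Z{\bar s^2}+\zeta.$$
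For these $\ell$ we have $s_{j\ell}=O(\varepsilon)$ and $h_{j\ell}=y_{j\ell}+O(\varepsilon\mu)$. So (A.2) gives
$$G_{j\ell}=\frac{\langle F_j,h_j+n_j\rangle}{|F_j|^3|f_j|}s_{j\ell}-\nu_jh_{j\ell}=-\nu_jy_{j\ell}+O(\zeta).\tag{E.10}$$
The identity $\langle G_j,F_j\rangle=0$ controls the remaining coordinate. Using $\varepsilon/\bar s\le\bar\mu$,
$$|G_{j\phi(j)}|\le C(\mu+\varepsilon/\bar s)\Psi+CR^3/\bar s^3\le C\sqrt\lambda\,\beta\,\Psi.$$
In particular, every feature coordinate of every $G_j$ is $O(\Psi)$. By (A.3),
$$|\dot s_{r\phi(r)}|\le Ca^2\beta^4\cdot\sqrt\lambda\,\beta\,\Psi,\qquad\text{so}\quad |E_{jr}\dot s_{r\phi(r)}|\le CK^{-1/8}\lambda\bar s^2\Psi\quad(j\ne r).$$
If $j$ reads $r$ and $\ell=\phi(r)\ne\phi(j)$, then (A.3) and (E.10) also give
$$\dot E_{jr}+\omega E_{jr}=\lambda s_{r\ell}\big(-\nu_jy_{j\ell}+O(\zeta)+o(\Psi)\big).$$
Combining the last two displays,
$$\dot y_{j\ell}=-\Big(\omega+\lambda\nu_j\sum_rs_{r\ell}^2\Big)y_{j\ell}+\lambda\bar s^2\,O\big(\zeta+K^{-1/8}\Psi\big),$$
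with the same range of $r$ as in the definition of $y_{j\ell}$. If that range is nonempty, then $\nu_j\sum_rs_{r\ell}^2\ge c$. If it is empty, then $y_{j\ell}\equiv0$. For large $K$ we conclude that
$$\dot Z\le-c\lambda Z+C\lambda\bar s^2\zeta.$$

Divide by the nondecreasing function $\bar s^2$ and integrate. Using $Z(t_0)\le C\bar\mu_0\bar s_0$ and (E.4),
$$a\int_{t_0}^t\Psi\le\frac{CaZ(t_0)}{\lambda\bar s_0^2}+Ca\int_{t_0}^t\zeta\le\frac C{\sqrt\lambda\,\beta_0^2}+\frac C{d^{3/2}}\Big(a^2\sup\mu+\int_{t_0}^t\mu\Big).$$
By (E.1), (E.9) and $a\le d$, this is at most $(CK^{-3/4}+o(1))\sqrt d$.

For $\ell\ne\phi(j)$, (A.3) gives $|\frac d{dt}B_{j\ell}^{-1}|\le Ca\Psi$. Initially $|B_{j\ell}^{-1}|\ge\sqrt d/(3H)$. For large $K$, therefore, $|B_{j\ell}|\le4H/\sqrt d$, which improves the last bound.

So (E.2) holds throughout $[t_0,T)$. Together with (E.3), it gives the estimate on $w_j$, with $\beta_j=B_{j\phi(j)}$. By (E.9), $|E-I|=o(1)$. Hence both $F_j$ and $f_j$ equal $s_j+o(|s_j|)$, and $\mathcal L=\mathsf{OPT}+o(1)$. ∎

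## F Proofs of the Main Results

**Proof of Theorem 4.1.** Choose $H$ with $mk/H+m^2kH^{-4}\le\delta/2$. By Lemma 5.1 and a union bound, the hypotheses of Lemma 5.2 hold with probability at least $1-\delta/2$. Take $\tau_j$ and $\phi$ from the limit system.

By (5.2), a neuron fires with the racing coordinate of least threshold, which is (a). Part (b) holds because $c_j(\tau)\le\tau$, with equality until a neuron read by $j$ fires.

For (c), use rotation invariance to take the $v_\ell$ as coordinate vectors. Couple all dimensions through one infinite Gaussian array, with $w_j(0)=d^{-1/2}(g_{j1},\dots,g_{jd})$. Almost surely, $\langle u_i(0),u_j(0)\rangle\to\mathbf 1_{i=j}$. Lemmas 5.3 and 5.4 then apply to almost every realization in the above event. By Egorov's theorem, their conclusions hold uniformly in the realization after discarding probability $\delta/2$. ∎

**Proof of Corollary 4.2.** If $j$ reads $r$ and they share a color, then $\tau_j<\tau_r$ by Theorem 4.1(a). So no directed cycle is monochromatic. This proves all three "if" statements.

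For each converse, we give an event on the thresholds whose probability is positive and independent of $K$.

(a) If $M$ is acyclic, order the neurons so that each reads only later ones. Suppose that $\vartheta_{j1}=\min_\ell\vartheta_{j\ell}$ for all $j$, and that these values increase along the order. Then Theorem 4.1(b) gives $\tau_j=\vartheta_{j1}$, so $\phi\equiv1$.

(b) If $(j,r)\notin M$, suppose that $\vartheta_{r1}<\vartheta_{j1}$ are the two smallest thresholds. Then both neurons take color 1.

(c) Fix a proper coloring $\psi$ with $\chi(M)\le\Delta+1\le k$ colors. Suppose that $\psi(j)$ minimizes $\vartheta_{j\ell}$ for every $j$. Induction along the firing order gives $\phi=\psi$. ∎

**Proof of Corollary 4.3.** A ratio of independent standard Gaussians is Cauchy, so $\Pr(\vartheta_{i,\ell+1}\le\vartheta_{j\ell})\le\sqrt\rho$. Outside an event of probability $m^2k\sqrt\rho$, every threshold of color $\ell$ is thus below every threshold of color $\ell+1$. Theorem 4.1(a) then becomes the stated rule.

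A neuron of color $c$ reads neurons of all colors $1,\dots,c-1$. So the colors used are $1,\dots,q$, with $q\le\Delta+1$ and $|M|\ge\sum_{c\le q}(c-1)$. For symmetric $M$ the rule is first-fit, which gives $\chi\le q\le\Gamma$.

Finally, by Theorem 4.1(b), only color 1 can fire before $\max_j\vartheta_{j1}$. So $j$ takes color 1 exactly when no neighbor has fired before $\vartheta_{j1}$, and it then fires at that time. This is the greedy independent set in order of increasing $\vartheta_{j1}$, that is, decreasing $|g_{j1}|$. ∎
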